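# Principal Curves as Critical Points: A Proof by Shifting the Data

Claude

*Autonomous unpublished manuscript*

Hastie and Stuetzle showed that a curve is self-consistent for a density exactly when it is a critical point of the expected squared distance. Their proof studies the points that have several nearest points on the curve, using normal coordinates and Sard's theorem. The standard shortcut uses Rademacher's theorem instead. This article proves the full result without either theorem and without a separate study of those points. One inequality traps each nearly closest point between the projections of two shifted copies of the observation. The two bounds close up almost everywhere, because a monotone function has only countably many jumps. The proof covers unbounded curves and arbitrary densities with finite second moments, and it carries over to closed curves and surfaces.

KEY WORDS: First variation; Monotone function; Nearest point; Principal surface; Self-consistency.

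## 1. INTRODUCTION

Picture a curve drawn through a scatterplot, with one observation joined to its nearest point on the curve. Now slide the observation horizontally to the right. The nearest point may creep along the curve, rest at an endpoint, or jump to a distant branch, but it never moves to the left. We use this fact to give a short proof of the main theorem on principal curves.

The theorem is Proposition 4 of Hastie and Stuetzle (1989), hereafter HS. It says that two ways of placing a curve in the middle of a distribution agree:

1. Each point of the curve is the mean of the observations assigned to it.
2. Small deformations of the curve have no first-order effect on its expected squared distance from the observations.

If every observation kept its assigned parameter value while the curve was deformed, the equivalence would follow by expanding a square. The difficulty is that observations are reassigned, sometimes to remote parts of the curve. We control the reassignment by holding the curve fixed and shifting the observation.

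Sections 2–4 contain the definitions and results, and Section 5 compares the argument with earlier ones. The complete proof is in the Appendix.

## 2. SELF-CONSISTENT CURVES AND CRITICAL CURVES

The assumptions and definitions in this section are those of HS.

### 2.1 Curves and Projections

The random vector $X\in\mathbf R^p$ has a density $h$ and satisfies $E\|X\|^2<\infty$. The parameter set $\Lambda$ is a closed interval, bounded or not. The curve $f:\Lambda\to\mathbf R^p$ is $C^\infty$, one-to-one, and of unit speed, and its length within each ball is finite.

For any curve $\gamma$ on $\Lambda$, put
$$
d(x,\gamma)=\inf_{\lambda\in\Lambda}\|x-\gamma(\lambda)\|,\qquad D^2(h,\gamma)=E\,d^2(X,\gamma).
$$
The function $d(\cdot,\gamma)$ is 1-Lipschitz, so $D^2(h,\gamma)$ is finite. The *projection index* $\lambda_f(x)$ is the largest $\lambda$ with $\|x-f(\lambda)\|=d(x,f)$. Its existence and measurability are checked in the Appendix. We write
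$$
P(x)=f(\lambda_f(x)),\qquad L=\lambda_f(X),\qquad R=X-f(L)
$$
for the projection, the random index, and the residual. The residual is integrable, since $\|R\|=d(X,f)$.

### 2.2 Two Notions of the Middle

*Definition 1.* We call $f$ *self-consistent*, or a *principal curve* of $h$, when $E(X\mid L)=f(L)$ almost surely. Equivalently, $E(R\mid L)=0$ almost surely.

Let $\mathcal G_B$ consist of the $C^\infty$ maps $g:\Lambda\to\mathbf R^p$ with $\|g\|\le1$ and $\|g'\|\le1$ everywhere. Given $g$, write $f_t=f+tg$.

*Definition 2.* We call $f$ *critical* when, for each $g\in\mathcal G_B$, the function $t\mapsto D^2(h,f_t)$ has derivative 0 at $t=0$.

## 3. THE CONNECTION BETWEEN SELF-CONSISTENCY AND DISTANCE

*Proposition 1* (HS, Proposition 4). For each $g\in\mathcal G_B$, the two-sided derivative exists and is given by
$$
\frac{d}{dt}D^2(h,f_t)\Big|_{t=0}=-2E\langle R,g(L)\rangle. \tag{1}
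$$
The curve $f$ is a principal curve of $h$ if and only if it is critical.

The idea of the proof is as follows. Let $e_i$ be the $i$th coordinate vector, and let $q$ be a point of the curve whose squared distance from $x$ exceeds the minimum by $\varepsilon$. Then, for every $s>0$,
$$
P_i(x-se_i)-\frac{\varepsilon}{2s}\;\le\; q_i\;\le\; P_i(x+se_i)+\frac{\varepsilon}{2s}. \tag{2}
$$
We use (2) twice. With $q=P(x)$, it says that $P_i$ is monotone in the direction $e_i$, and hence has no jump in that direction at almost any $x$. With $\varepsilon$ small, it says that $q$ is close to $P(x)$ wherever there are no such jumps. A slight deformation of the curve can reassign $x$ only to points with small $\varepsilon$, so this is all the control we need.

### The Role of the Density

The density serves only to give the set of jumps probability 0, and some such assumption is necessary. Take $f(\lambda)=(\cos\lambda,\sin\lambda)$ on $[0,\pi]$, and let $X$ equal $(0,0)$ or $(-2,0)$ with equal probability. Both points have projection index $\pi$, and their mean is $f(\pi)$, so $f$ is self-consistent. For $g\equiv e_1$ and $|t|<1$, however, the expected squared distance is
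$$
\tfrac12(1-|t|)^2+\tfrac12(1+t)^2=1+t-|t|+t^2,
$$
which has no derivative at 0.

## 4. EXTENSION TO CLOSED CURVES AND SURFACES

HS (Sec. 8) proposed self-consistent surfaces but did not prove a distance property for them. Since (2) involves neither tangents nor normals, our proof applies to surfaces as well.

*Proposition 2.* Let $X$ be as before, and let $\Lambda\subseteq\mathbf R^k$ be nonempty and closed. Let $f:\Lambda\to\mathbf R^p$ be continuous and one-to-one, with $\{\lambda:\|f(\lambda)\|\le r\}$ bounded for every $r$. Take $\mathcal G_B$ to be the restrictions to $\Lambda$ of the $C^\infty$ maps $g:\mathbf R^k\to\mathbf R^p$ with $\|g\|\le1$ and $\|Dg\|\le1$. Then a Borel choice $\lambda_f(x)$ of closest parameter exists, and Proposition 1 holds for every such choice.

A closed curve corresponds to taking $\Lambda$ to be a circle.

## 5. DISCUSSION

The closest earlier argument is that of HS. They first proved that the *ambiguity set*, consisting of the points with more than one nearest point, is null (their Lemmas 6.1–6.4 and Proposition 6). This took a frame of normal vector fields, Sard's theorem, local inversion, and separate arguments for endpoints and unbounded curves. They then proved that the perturbed projection index converges outside that set (their Lemma 4.1). Finally, they bounded the difference quotient from both sides and applied dominated convergence. We keep this last step, and (A.3) below is a variant of their bounds. Our Lemma A.2 replaces the six preceding results.

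The shortest earlier route known to us comes from combining published results. Erdős (1945) proved that the ambiguity set of any closed set is null. The folklore proof, recorded by Hajłasz (2020, Lemma 12 and Remark 13), invokes Rademacher's theorem to differentiate the distance function almost everywhere, and then recovers the nearest point from the gradient. An envelope argument in the manner of Danskin (1966) supplies the convergence of minimizers and gives (1).

Several authors have derived first variations for related problems. Kirov and Slepčev (2017) did so for penalized curves, quoting almost-everywhere uniqueness of the projection. Kobayashi, Hayase, and Kim (2024) gave a formula for continuous curves and surfaces on compact domains, allowing general compactly supported distributions. It contains a minimum over choices of projection, so a uniqueness theorem is still needed to reach (1). Delattre and Fischer (2020) obtained almost-sure uniqueness without a density, but for curves that are optimal under a length constraint.

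The ideas behind Lemma A.2 come from convex analysis. Asplund (1969) observed that $\|x\|^2-d^2(x,f)$ is convex, and (2) expresses the monotonicity of its approximate subgradients. Counting jumps along lines and squeezing slopes between neighboring slopes are classical devices (see Rockafellar 1970, Secs. 24–25). Zarantonello (1973) proved that monotone maps in finite dimensions are single-valued almost everywhere. The conclusion of Lemma A.2 is also known, since it follows from Erdős's theorem and compactness.

Our contribution is to apply monotonicity directly to nearly closest points. This simplifies the proof in three ways.

- Differentiability of the distance, uniqueness of the nearest point, and convergence of the perturbed nearest points are no longer three successive steps. Inequality (2) gives the convergence directly.
- The only regularity fact used is that a monotone function of one variable has countably many discontinuities. It takes the place of Sard's theorem, Rademacher's theorem, or the differentiability theorem for convex functions.
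- Only the original curve needs a projection index. For the deformed curves we need neither the existence nor the measurability of a nearest point.

## APPENDIX: PROOFS

We work under the assumptions of Section 2.1 and abbreviate $d(x,f)$ to $d(x)$. None of the results cited in Section 5 is used.

### Basic Properties of the Projection

*Lemma A.1.* The index $\lambda_f$ is well defined and Borel. Moreover, $f(\lambda_n)\to f(\lambda)$ implies $\lambda_n\to\lambda$.

*Proof.* The closed set $K_r=\{\lambda:\|f(\lambda)\|\le r\}$ is bounded. Otherwise $\Lambda$ would contain infinitely many disjoint unit intervals meeting $K_r$, and by unit speed they would give $f$ infinite length in the ball of radius $r+1$.

Thus each $K_r$ is compact. The continuous injection $f|_{K_r}$ therefore has a continuous inverse, which gives the last assertion. Compactness also shows that the minimizers of $\|x-f(\lambda)\|$ over any nonempty closed subset of $\Lambda$ form a nonempty compact set. Hence $\lambda_f(x)$ exists, and for $c\in\Lambda$,
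$$
\{x:\lambda_f(x)\ge c\}=\Big\{x:\inf_{\lambda\in\Lambda,\ \lambda\ge c}\|x-f(\lambda)\|=d(x)\Big\}. \tag{A.1}
$$
This set is closed, because both distances are continuous in $x$. ∎

### Convergence of Nearly Closest Points

*Lemma A.2.* For Lebesgue-almost every $x$, each sequence in $\Lambda$ with $\|x-f(\lambda_n)\|\to d(x)$ converges to $\lambda_f(x)$.

*Proof.* Let $q\in f(\Lambda)$ and $\varepsilon=\|x-q\|^2-d^2(x)$. For real $s$ and $y=x+se_i$,
$$
\begin{aligned}
0&\le\|y-q\|^2-\|y-P(y)\|^2\\
&=\|x-q\|^2-\|x-P(y)\|^2+2s\,(P_i(y)-q_i)\\
&\le\varepsilon+2s\,(P_i(y)-q_i).
\end{aligned}
$$
The two signs of $s$ give (2). Taking $q=P(x)$ shows that $P_i$ is nondecreasing on every line parallel to $e_i$. Set $w_i(x,s)=P_i(x+se_i)-P_i(x-se_i)$ for $s>0$. Since $P_i(x)$ lies between the two terms of this difference, (2) yields
$$
|q_i-P_i(x)|\le w_i(x,s)+\frac{\varepsilon}{2s}. \tag{A.2}
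$$

A monotone function has only countably many jumps. The Borel set $N_i=\{x:\inf_{m\in\mathbf N}w_i(x,1/m)>0\}$ thus meets each line parallel to $e_i$ in a countable set, and is null by Fubini's theorem. For $x\notin N_1\cup\dots\cup N_p$, put $q=f(\lambda_n)$ and $s=1/m$ in (A.2). Letting $n\to\infty$ and then taking the infimum over $m$ gives $f(\lambda_n)\to P(x)$. By Lemma A.1, $\lambda_n\to\lambda_f(x)$. ∎

### The First Variation

*Proof of Proposition 1.* Fix $g\in\mathcal G_B$ and a point $x$ at which Lemma A.2 holds. Write
$$
d=d(x),\qquad d_t=d(x,f_t),\qquad \lambda_0=\lambda_f(x),\qquad \psi(\lambda)=\langle x-f(\lambda),g(\lambda)\rangle.
$$
Since $\|g\|\le1$, we have $|d_t-d|\le|t|$. For $t\ne0$, choose any $\lambda_t$ with $\|x-f_t(\lambda_t)\|^2\le d_t^2+t^2$. Then
$$
d\le\|x-f(\lambda_t)\|\le d_t+2|t|\le d+3|t|,
$$
so $\lambda_t\to\lambda_0$ as $t\to0$, by Lemma A.2. Evaluating the identity
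$$
\|x-f_t(\lambda)\|^2=\|x-f(\lambda)\|^2-2t\psi(\lambda)+t^2\|g(\lambda)\|^2
$$
at $\lambda_t$ and at $\lambda_0$ gives
$$
-2t\psi(\lambda_t)-t^2\;\le\; d_t^2-d^2\;\le\;-2t\psi(\lambda_0)+t^2. \tag{A.3}
$$
As $\psi$ is continuous, $(d_t^2-d^2)/t\to-2\psi(\lambda_0)$ when $t\to0$ from either side. Because $X$ has a density, this limit holds almost surely at $x=X$. For $0<|t|\le1$ the quotient is bounded in absolute value by the integrable variable $2d(X)+1$. Dominated convergence proves (1).

If $E(R\mid L)=0$, then (1) vanishes for every $g\in\mathcal G_B$, so $f$ is critical.

Conversely, let $f$ be critical. Take a smooth $\phi:\mathbf R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For each real $c$ and each $n$, a positive multiple of $\phi(n(\lambda-c))\,e_i$ belongs to $\mathcal G_B$, so (1) gives $E[R_i\,\phi(n(L-c))]=0$. Letting $n\to\infty$, we obtain $E[R_i\,1\{L>c\}]=0$. The finite signed measure $B\mapsto E[R_i\,1\{L\in B\}]$ vanishes on all half-lines $(c,\infty)$ and is therefore zero. Hence $E(R\mid L)=0$. ∎

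### General Parameter Sets

*Proof of Proposition 2.* The sets $K_r$ are now compact by assumption. As in Lemma A.1, $f$ has a continuous inverse, and the closest parameters of each $x$ form a nonempty compact set. As in (A.1), the points $x$ having a closest parameter in a given closed cube form a closed set.

Enumerate the closed dyadic cubes. Choose the first unit cube that contains a closest parameter of $x$, then the first of its $2^k$ subcubes of half the side length that contains one, and so on. The centers are Borel functions of $x$ and converge to a closest parameter. A Borel choice therefore exists.

For any such choice, the proofs of Lemma A.2, of (1), and of the implication from self-consistency to criticality are unchanged. For the converse, use the functions $\prod_{j=1}^k\phi(n(\lambda_j-c_j))\,e_i$, with orthants in place of half-lines. ∎
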